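# Notes on Elementary Proofs of the Error Estimates for Residual Minimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller and Zeinhofer showed that residual minimisation for the Poisson problem is quasi-optimal in $H^2$ if the boundary values are exact, whereas an $L^2$ boundary penalty controls the error in $H^s$ precisely for $s\le 1/2$. We give elementary proofs of both statements. The first reduces to one line, which also corrects a constant. For the second, we replace elliptic regularity, duality and interpolation by Green's formula with an explicit weight and the trace theorem on a cylinder. Sharpness follows by orthonormalising harmonic polynomials. No auxiliary boundary value problem is solved.

## 1. Introduction

Physics informed neural networks approximate the solution of a PDE by minimising its residual over a parametric class. Dirichlet data can be built into the class, as proposed by Lagaris et al. (1998), or imposed through a penalty. Müller and Zeinhofer (2022) determined the effect of this choice on the error. Their main result (Theorem 5 there) is an $H^2$ estimate of Céa type for exact boundary values. Its counterpart (Theorem 8 there) identifies $H^{1/2}$ as the strongest norm of the scale $H^s$ that is controlled under an $L^2$ penalty.

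We prove these results as Theorems 3 and 6. For the first, the simplification consists only in removing steps from the known arguments. The larger gain concerns the second, where we dispense with the theory of elliptic boundary value problems altogether.

### 1.1 Residual minimisation and the known proofs

Consider the problem

$$
-\Delta u=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega, \tag{1}
$$

with $f\in L^2(\Omega)$ and $g\in H^{3/2}(\partial\Omega)$. As in the original work, a solution $u_f\in H^2(\Omega)$ is taken as given.

For exact boundary values, Müller and Zeinhofer expand the loss as a quadratic energy, subtract a harmonic extension of $g$ and invoke a nonlinear Céa lemma. Zeinhofer, Masri and Mardal (2025, Theorem 2 and Remark 6) give a shorter version in terms of a coercive bilinear form. Our proof is the computation that remains when this form is removed as well.

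For the penalty, the original proof quotes the $H^{1/2}$ bound from the regularity theory of Schechter (1963), following Shin et al. (2020). The shortest derivation we know is that of Zeinhofer et al. (2025, Lemma 1). It dualises the $H^2$ regularity theorem to obtain an $L^2$ estimate, obtains an $H^1$ estimate from the Lax–Milgram theorem, and interpolates between the two. This requires identifying the interpolation spaces for the solution, the right hand side and the boundary data. For sharpness, both works rely on the solvability of the Dirichlet problem in $H^2$ and a comparison of Sobolev spaces on $\partial\Omega$.

**Origin of the tools.** Applying Green's formula to a square against a weight that vanishes on the boundary is the classical route to area integral estimates; see Jerison and Kenig (2026). Weighted energy estimates for $L^2$ boundary data are developed by Chabrowski (1991). That such weighted norms control fractional Sobolev norms is also known; see Jerison and Kenig (1995, Section 4). The idea of translating into the domain and taking a trace belongs to this theory and to J.-L. Lions' trace method. Our weight is an exponential barrier in the manner of Hopf. Harmonic polynomials on the disc are used by Tepakbong et al. (2026, Example 2.3) to rule out $H^2$ estimates.

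Our contribution is to arrange these ideas so that one explicit function provides both the energy estimate and a global inward shift. This makes localisation and regularity theory unnecessary.

### 1.2 Organisation

Section 2.1 treats exact boundary values and the optimal constant. Section 2.2 contains the $H^{1/2}$ estimate, its sharpness and an extension to variable coefficients.

### 1.3 Notation

An ansatz class is any family $(u_\theta)_{\theta\in\Theta}$ in $H^2(\Omega)$ with $\emptyset\ne\Theta\subseteq\mathbb R^N$. We write $C^\infty(\overline\Omega)$ for the restrictions of functions in $C_c^\infty(\mathbb R^d)$ to $\Omega\subseteq\mathbb R^d$. Fractional Sobolev spaces carry the usual double integral norms.

We use three textbook facts about a bounded Lipschitz domain $D$, none of which involves a differential equation (Grisvard, 2011, Sections 1.4 and 1.5).

- **(S1)** $C^\infty(\overline D)$ is dense in $H^2(D)$.
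- **(S2)** The trace $H^1(D)\to H^{1/2}(\partial D)$ is bounded.
- **(S3)** For $1/2<s<1$, the trace $H^s(D)\to L^2(\partial D)$ is compact. Indeed, it factors through the compact embedding into $H^r(D)$ for $1/2<r<s$.

## 2. Direct Proofs of the Error Estimates

### 2.1 $H^2$ Estimates for Exact Boundary Values

**Setting 1.** There is a constant $C_{\rm reg}$ such that

$$
\|v\|_{H^2(\Omega)}\le C_{\rm reg}\|\Delta v\|_{L^2(\Omega)}\quad\text{for all }v\in H^2(\Omega)\cap H_0^1(\Omega). \tag{2}
$$

Every $u_\theta$ has trace $g$, and the loss is $\mathcal L(\theta)=\|\Delta u_\theta+f\|_{L^2(\Omega)}^2$. Any of the equivalent norms on $H^2(\Omega)$ may be used. We denote by $M$ the corresponding operator norm of $\Delta\colon H^2(\Omega)\cap H^1_0(\Omega)\to L^2(\Omega)$.

**Remark 2.** Inequality (2) is a hypothesis of the original theorem, and it defines the constant in the conclusion. Setting 1 adds no assumption to those of Müller and Zeinhofer.

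**Theorem 3.** *In Setting 1, let $\theta\in\Theta$ and $\delta=\mathcal L(\theta)-\inf_\Theta\mathcal L$. Then*

$$
\begin{aligned}
\|u_\theta-u_f\|_{H^2(\Omega)}^2
&\le C_{\rm reg}^2\Big(\delta+\inf_{\eta\in\Theta}\|\Delta(u_\eta-u_f)\|_{L^2(\Omega)}^2\Big)\\
&\le C_{\rm reg}^2\Big(\delta+M^2\inf_{\eta\in\Theta}\|u_\eta-u_f\|_{H^2(\Omega)}^2\Big).
\end{aligned} \tag{3}
$$

**Proof.** Each error $e_\eta=u_\eta-u_f$ lies in $H^2(\Omega)\cap H_0^1(\Omega)$ and satisfies $\|\Delta e_\eta\|_{L^2}^2=\mathcal L(\eta)$. Hence

$$
C_{\rm reg}^{-2}\|e_\theta\|_{H^2}^2\le\mathcal L(\theta)=\delta+\inf_\eta\|\Delta e_\eta\|_{L^2}^2\le\delta+M^2\inf_\eta\|e_\eta\|_{H^2}^2.\qquad\blacksquare
$$

**Remark 4 (The constant $M$).** The original statement has $1$ in place of $M$. Theorem 3 gives exactly that statement for every $H^2$ norm that dominates $\|\Delta v\|_{L^2}$. For the norm

$$
\|v\|_{H^2}^2=\|v\|_{L^2}^2+\|\nabla v\|_{L^2}^2+\|D^2v\|_{L^2}^2
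$$

used in the original paper, Cauchy–Schwarz gives $M^2\le d$, but the factor cannot be dropped. On the unit disc, take $f=0$, $g=0$ and the class consisting only of $v=1-|x|^2$. Then

$$
\|\Delta v\|_{L^2}^2=16\pi>\frac\pi3+2\pi+8\pi=\|v\|_{H^2}^2,
$$

so the second inequality of (3) fails with $1$ in place of $M$. More generally, classes with one element show that $M$ is the best constant in that inequality, for every domain and every choice of norm.

### 2.2 The Sharp Exponent for Penalised Boundary Values

**Setting 5.** The domain $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded with $C^{1,1}$ boundary. The traces of the $u_\theta$ are arbitrary, and for a fixed $\tau>0$ the loss is

$$
\mathcal L_\tau(\theta)=\|\Delta u_\theta+f\|_{L^2(\Omega)}^2+\tau\|u_\theta-g\|_{L^2(\partial\Omega)}^2.
$$

Such a domain has a defining function, that is, a function $\rho\in C^{1,1}_{\rm loc}(\mathbb R^d)$ with $\Omega=\{\rho>0\}$ and $\nabla\rho\neq0$ on $\partial\Omega$. Its second derivatives are understood almost everywhere. For the $C^\infty$ domains of the original theorem, $\rho$ can be taken smooth.

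**Theorem 6.** *In Setting 5, let $s\in\mathbb R$. The estimate*

$$
\|u_\theta-u_f\|_{H^s(\Omega)}\le c\sqrt{\mathcal L_\tau(\theta)} \tag{4}
$$

*holds with one constant $c$ for all data, all ansatz classes and all $\theta$ if and only if $s\le1/2$.*

**Proof.** For $s\le1/2$ it suffices to show

$$
\|v\|_{H^{1/2}(\Omega)}^2\le C\big(\|\Delta v\|_{L^2(\Omega)}^2+\|v\|_{L^2(\partial\Omega)}^2\big)\quad\text{for all }v\in H^2(\Omega) \tag{5}
$$

and to insert $v=u_\theta-u_f$. By (S1) and (S2) we may assume $v\in C^\infty(\overline\Omega)$. Constants denoted by $C$ depend only on $\Omega$.

*Step 1: A weight.* We construct a compactly supported $w\in C^{1,1}(\mathbb R^d)$ with

$$
\Omega=\{w>0\},\qquad\nabla w\ne0\ \text{ on }\partial\Omega,\qquad\Delta w\le-1\ \text{ in }\Omega. \tag{6}
$$

Take $R$ large and $0\le h\in C_c^\infty(\mathbb R^d)$ with $h=R^2-|x|^2\ge1$ on $\overline\Omega$. For $\lambda\ge1$, the function

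$$
w=h\,(1-e^{-\lambda\rho})
$$

has the first two properties. In $\Omega$,

$$
\begin{aligned}
\Delta w&=-2d+e^{-\lambda\rho}\big(2d+2\lambda\nabla h\cdot\nabla\rho+\lambda h\Delta\rho-\lambda^2h|\nabla\rho|^2\big)\\
&\le-2+\lambda e^{-\lambda\rho}\big(K-\lambda|\nabla\rho|^2\big),
\end{aligned}
$$

with $K>0$ independent of $\lambda$. By compactness, $\max(\rho,|\nabla\rho|^2)\ge\varepsilon$ on $\overline\Omega$ for some $\varepsilon>0$. Thus (6) holds once $\lambda$ is so large that $\lambda\varepsilon\ge K$ and $K\lambda e^{-\lambda\varepsilon}\le1$.

*Step 2: Green's formula.* On $\partial\Omega$, the function $w$ vanishes and has outer normal derivative $-|\nabla w|$. Green's formula for $w$ and $v^2$ therefore reads

$$
\int_\Omega\big(2w|\nabla v|^2+2wv\Delta v-v^2\Delta w\big)=\int_{\partial\Omega}|\nabla w|\,v^2.
$$

Using $-\Delta w\ge1$ and $|2wv\Delta v|\le\frac12v^2+2w^2(\Delta v)^2$, we obtain

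$$
\int_\Omega\big(v^2+4w|\nabla v|^2\big)\le4\int_\Omega w^2(\Delta v)^2+2\int_{\partial\Omega}|\nabla w|\,v^2. \tag{7}
$$

*Step 3: The function $v$ as a trace.* Let $L\ge1$ be a Lipschitz constant of $\nabla w$, and put

$$
\Phi_t(x)=x+t\nabla w(x),\qquad T=\frac1{2L},\qquad\kappa=\frac12\min_{\overline\Omega}\big(w+|\nabla w|^2\big)>0.
$$

For $x\in\Omega$ and $0<t<T$, Taylor's formula gives

$$
w(\Phi_t(x))\ge w(x)+\Big(t-\frac{Lt^2}2\Big)|\nabla w(x)|^2\ge w(x)+\frac t2|\nabla w(x)|^2\ge\kappa t.
$$

Hence $\Phi_t$ maps $\Omega$ into $\{w\ge\kappa t\}\subset\Omega$. Since $t\nabla w$ has Lipschitz constant at most $1/2$, the map $\Phi_t$ is bi-Lipschitz with Jacobian at least $2^{-d}$.

On the Lipschitz cylinder $Q=\Omega\times(0,T)$ define $V(x,t)=v(\Phi_t(x))$. The map $(x,t)\mapsto\Phi_t(x)$ is Lipschitz. The chain rule, the substitution $y=\Phi_t(x)$ and Fubini's theorem yield

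$$
\|V\|_{H^1(Q)}^2\le C\int_0^T\!\!\int_{\{w\ge\kappa t\}}\big(v^2+|\nabla v|^2\big)\,dy\,dt\le\frac C\kappa\int_\Omega w\,\big(v^2+|\nabla v|^2\big). \tag{8}
$$

The trace of $V$ on the flat face $\Omega\times\{0\}$ is $v$, so (S2) gives $\|v\|_{H^{1/2}(\Omega)}\le C\|V\|_{H^1(Q)}$. As $w$ and $\nabla w$ are bounded, (7) and (8) prove (5).

*Step 4: Sharpness.* By monotonicity of the Sobolev scale, it suffices to disprove (4) for $1/2<s<1$. The harmonic polynomials $\operatorname{Re}(x_1+ix_2)^k$, $k\in\mathbb N$, are linearly independent on $\Omega$. Gram–Schmidt turns them into harmonic polynomials $p_k$ that are orthonormal in $H^s(\Omega)$. These converge weakly to zero, so by (S3) their traces converge to zero in $L^2(\partial\Omega)$. For any data, the class $u_k=u_f+p_k$, $k\in\mathbb N$, thus satisfies

$$
\|u_k-u_f\|_{H^s(\Omega)}=1,\qquad\mathcal L_\tau(k)=\tau\|p_k\|_{L^2(\partial\Omega)}^2\to0.\qquad\blacksquare
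$$

**Remark 7 (Scope).**

(i) The original statement leaves two assumptions implicit, namely that $d\ge2$ and that $\Omega$ is bounded. Neither can be omitted. On an interval, subtracting the affine interpolant of the two boundary values proves (4) even for $s=2$. On a half space, dilations of a test function violate (4) already for $s=0$.

(ii) The arguments of Schechter and of Zeinhofer et al. also allow the residual to be measured in negative norms. That refinement is not part of the theorem, and we do not reprove it. Our proof gives a different one: by (7), the term $\|\Delta v\|_{L^2(\Omega)}$ in (5) may be replaced by $\|w\Delta v\|_{L^2(\Omega)}$.

**Remark 8 (Variable coefficients).** Estimate (5) also holds with $\Delta$ replaced by $P=\operatorname{div}(A\nabla\,\cdot)$, where $A$ is symmetric, Lipschitz and uniformly elliptic. For large $\mu$, the function

$$
Pe^{\mu x_1}=e^{\mu x_1}\Big(\mu^2A_{11}+\mu\sum_i\partial_iA_{i1}\Big)
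$$

has a positive lower bound on $\Omega$. In Step 1 we take $h=a-be^{\mu x_1}$ on $\overline\Omega$, choosing first $b$ and then $a$ so that $Ph\le-2$ and $h\ge1$. The same computation, with $A\nabla\rho\cdot\nabla\rho$ in place of $|\nabla\rho|^2$, gives $Pw\le-1$ for large $\lambda$. Step 2 then uses $P(v^2)=2A\nabla v\cdot\nabla v+2vPv$, and Step 3 does not involve the operator.
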